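\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\title{Sharp bounds for the linearized estimate of the backward error
in equality constrained indefinite least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this note we determine how far the linearized estimate $\rho$ of Diao and Zhou
can fall below the normwise backward error $\mu$, defined through the normal
equations, of the equality constrained indefinite least squares problem. They
proved $\mu\le2\rho$ under a smallness hypothesis $\eta<1/4$. For $n$ unknowns,
$s<n$ constraints and a signature matrix $\Sigma$ with $q$ negative entries, we
show that the hypothesis can be removed if and only if $q=0$ or $q\ge n-s$. The
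best constants are then $2$ and $\sqrt2$, respectively. If $0<q<n-s$, the threshold
$1/4$ cannot be raised, whatever constant replaces $2$, and we find the worst ratio
$\mu/\rho$ beyond it up to an additive constant. If $2\le q<n-s$, no estimate that
depends on the coefficient matrix $A$ only through the residual $r$ and the
products $A^\top A$, $A^\top r$, $A^\top\Sigma r$ is accurate within a constant
factor.
\end{abstract}

\section{Introduction}

Let $A\in\R^{m\times n}$, $b\in\R^m$, $B\in\R^{s\times n}$, $d\in\R^s$ and
$\Sigma=\operatorname{diag}(I_p,-I_q)$, where $p+q=m$ and $0\le s<n$. The equality
constrained indefinite least squares (ILSE) problem is
\begin{equation}\label{eq:ilse}
\min_x\,(b-Ax)^\top\Sigma(b-Ax)\quad\text{subject to}\quad Bx=d .
\end{equation}
Following Bojanczyk, Higham and Patel \cite{BHP}, we assume that
\begin{equation}\label{eq:posed}
\operatorname{rank}B=s,\qquad A^\top\Sigma A\ \text{is positive definite on}\ \ker B .
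\end{equation}
Then \eqref{eq:ilse} has exactly one solution, and $p\ge n-s$. The solution
satisfies the normal equations $A^\top\Sigma(b-Ax)=B^\top\xi$, $Bx=d$, for some
multiplier $\xi$. The backward error $\mu$ of a vector $y$ is the distance, in a
weighted Frobenius norm, to the data for which $y$ satisfies these equations.

For ordinary least squares ($q=s=0$), Wald\'en, Karlson and Sun \cite{WKS} found a
formula for $\mu$. Gratton, Jir\'anek and Titley-Peloquin \cite{GJT} proved that the
cheaper estimate of Karlson and Wald\'en \cite{KW} is always within a factor
$\sqrt2$ of it. Hallman extended this bound to several right-hand sides \cite{H20}
and recently gave a variational formula \cite{H26}. For $q=0$ with constraints, Cox
and Higham \cite{CH} obtained an upper bound by fixing the perturbations of $B$ and
$d$. Estimates obtained by linearization were studied in \cite{Grcar,LZ}, and Diao
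and Zhou developed them for indefinite problems without constraints \cite{DZ0} and
with constraints \cite{DZ}. Their estimate $\rho$ satisfies
\begin{equation}\label{eq:DZ}
\frac{\mu}{\rho}\ge\frac{2}{1+\sqrt{1+4\eta}},
\qquad\text{and}\qquad
\frac{\mu}{\rho}\le\frac{2}{1+\sqrt{1-4\eta}}\le2\quad\text{if }\eta<\frac14,
\end{equation}
where $\eta$ is the multiple of $\rho$ defined in \eqref{eq:eta}; see
\cite[Theorems 2.1 and 2.2]{DZ} and their proofs. Similar conditional bounds are
known for general quadratic equations \cite{RTL}.

For general quadratic equations a condition of this Kantorovich type is necessary,
as $x^2+\eps=0$ shows. The result of \cite{GJT} suggests that the structure of least
squares might make it unnecessary. We show that the answer depends on the signature
and on the number of constraints. Fix any weights and any dimensions with
$p\ge n-s\ge1$. Then, over all problems satisfying \eqref{eq:posed} and all $y$ with
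$b\ne Ay$ and $\rho>0$,
\begin{equation}\label{eq:tri}
\sup\frac{\mu}{\rho}=
\begin{cases}
2,&q=0,\\
\infty,&0<q<n-s,\\
\sqrt2,&q\ge n-s.
\end{cases}
\end{equation}
In the middle case both bounds in \eqref{eq:DZ} are best possible, and the ratio
becomes unbounded as soon as $\eta$ may exceed $1/4$. More precisely, let
$\omega=(1+\theta_1^2\|y\|^2)^{1/2}$, where $\theta_1$ is the weight of $b$. If
$1/4<\eta_0\le1/2$ and $(4\eta_0-1)\omega\ge12$, then for this fixed $\omega$
\begin{equation}\label{eq:profile}
\frac{\sqrt{(4\eta_0-1)\omega}-3}{2\eta_0}
\ \le\ \sup_{\eta\le\eta_0}\frac{\mu}{\rho}\ \le\
\frac{\sqrt{(4\eta_0-1)\omega}+1}{2\eta_0}.
\end{equation}
The bounds for $\eta_0=1/2$ remain valid when $\eta$ is unrestricted.

Section \ref{sec:main} contains the definitions and the upper bounds. Section
\ref{sec:ex} constructs the matching examples and proves a lower bound for a whole
class of estimates. Section \ref{sec:con} gives concluding remarks.

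\section{Main results}\label{sec:main}

Vector norms are Euclidean. We put $N=n-s$ and $r=b-Ay$, and call $(A,b,B,d,y)$
\emph{admissible} if \eqref{eq:posed} holds and $r\ne0$. All problems below are
admissible. When $s=0$, the terms belonging to the constraints are omitted. Given
weights $\theta_1,\theta_2,\theta_3>0$, a perturbation $\Delta=(E,f,F,g)$ of
$(A,b,B,d)$ is measured by
\[
\|\Delta\|^2=\|E\|_F^2+\theta_1^2\|f\|^2+\theta_2^2\|F\|_F^2+\theta_3^2\|g\|^2 .
\]
The backward error $\mu$ is the infimum of $\|\Delta\|$ over all $\Delta$ and $\xi$
such that
\begin{equation}\label{eq:S}
(A+E)^\top\Sigma(r+f-Ey)=(B+F)^\top\xi,\qquad (B+F)y=d+g .
\end{equation}
As in the proofs of \cite{DZ}, the multiplier is free, and the perturbed data need
not satisfy \eqref{eq:posed}. Discarding the term $Q(\Delta)=E^\top\Sigma(f-Ey)$
gives
\begin{equation}\label{eq:L}
E^\top\Sigma r+A^\top\Sigma(r+f-Ey)=(B+F)^\top\xi,\qquad (B+F)y=d+g .
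\end{equation}
Let $\rho(\xi)$ be the least norm of a solution $\Delta$ of \eqref{eq:L}. The
linearized estimate is $\rho=\inf_\xi\rho(\xi)$. The computable version proposed in
\cite{DZ} is $\rho(\xi_1)\ge\rho$, where $\xi_1=(B^\top)^\dagger A^\top\Sigma r$.

Identify $\Delta$ with the vector of its weighted entries and write \eqref{eq:L} as
$J(\xi)\Delta=h(\xi)$. Deleting the columns of $J(\xi)$ that belong to $F$ shows, as
in \cite{DZ}, that $J(\xi)$ has full row rank and
$\|J(\xi)^\dagger\|_2\le\tau_0=\max\{\theta_3,\alpha^{-1}\}$, where
\begin{equation}\label{eq:alpha}
\alpha^2=\min_{\|z\|=1}\left(\|rz^\top-Azy^\top\|_F^2+\theta_1^{-2}\|Az\|^2\right)>0 .
\end{equation}
We set
\begin{equation}\label{eq:eta}
\gamma=\sqrt{\theta_1^{-2}+\|y\|^2},\qquad \omega=\theta_1\gamma,\qquad
\eta=\tau_0\gamma\rho .
\end{equation}
Then $\|f-Ey\|\le\gamma\|[E,\theta_1f]\|_F$ and
$\|Q(\Delta)\|\le\gamma\|\Delta\|^2$. Also, the perturbation
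\begin{equation}\label{eq:kill}
E_0=\gamma^{-2}ry^\top,\qquad f_0=-\omega^{-2}r
\end{equation}
makes the residual zero and has $\|[E_0,\theta_1f_0]\|_F=\|r\|/\gamma$.

We begin with the definite case. For $s=0$ the next bound can also be deduced from
\cite{GJT}. The proof below allows constraints.

\begin{theorem}\label{th:def}
If $q=0$, then $\mu\le2\rho$.
\end{theorem}

\begin{proof}
Let $(\Delta,\xi)$ solve \eqref{eq:L} and put $w=r+f-Ey$. It suffices to find a
solution of \eqref{eq:S} of norm at most $2\|\Delta\|$. If $\|w\|<\|r\|/2$, then
$\|[E,\theta_1f]\|_F>\|r\|/(2\gamma)$, and $(E_0,f_0,F,g)$ with multiplier $0$ is
such a solution. Otherwise let
\[
R=\frac{(r^\top w)I_m+wr^\top-rw^\top}{\|w\|^2},\qquad
t=\frac{2r^\top w-\|r\|^2}{\|w\|^2}.
\]
Multiplying out gives $R^\top w=r$ and $r+R(w-r)=tw$. The matrix $wr^\top-rw^\top$
is skew-symmetric with squared spectral norm $\|r\|^2\|w\|^2-(r^\top w)^2$, so
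$\|R\|_2=\|r\|/\|w\|\le2$. By \eqref{eq:L},
\[
(A+RE)^\top(r+Rf-REy)=t(A^\top w+E^\top r)=(B+F)^\top(t\xi).
\]
Hence $(RE,Rf,F,g)$ is the required solution.
\end{proof}

For large $q$ we use a rank reduction lemma. It is an instance of the principle
behind the rank bound of Pataki \cite{Pataki} and the exact semidefinite relaxations
of Beck \cite{Beck}. We include a direct proof.

\begin{lemma}\label{le:rank}
Let $\Phi$ be a linear map from the symmetric $l\times l$ matrices to $\R^N$. Let
$X_0,X\in\R^{k\times l}$ with $k\ge N$, and let $W\in\R^{l\times l}$ be symmetric
positive semidefinite. Then some $X'\in\R^{k\times l}$ satisfies
\[
\Phi(X'^\top X')=\Phi(X^\top X+W),\qquad
\|X'-X_0\|_F^2\le\|X-X_0\|_F^2+\operatorname{tr}W .
\]
\end{lemma}

\begin{proof}
By induction on the rank we may assume $W=ww^\top$. If $\Phi(W)=0$, take $X'=X$.
Otherwise consider
\[
\Phi(X^\top uw^\top+wu^\top X+c\,ww^\top)=0 .
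\]
These are $N$ homogeneous linear equations in $(u,c)\in\R^{k+1}$. They have a
nonzero solution, necessarily with $u\ne0$, and we scale it so that $\|u\|=1$. Put
$X'=X+tuw^\top$, where $t^2-1=ct$. Then
\begin{align*}
X'^\top X'-X^\top X-W&=t\,(X^\top uw^\top+wu^\top X+c\,ww^\top),\\
\|X'-X_0\|_F^2-\|X-X_0\|_F^2-\|w\|^2&=t\,\bigl(2u^\top(X-X_0)w+c\|w\|^2\bigr).
\end{align*}
The two roots $t$ are real and have opposite signs, so one of them makes the last
expression nonpositive.
\end{proof}

\begin{theorem}\label{th:large}
If $q\ge n-s$, then $\mu\le\sqrt2\,\rho$.
\end{theorem}

\begin{proof}
Let $(\Delta,\xi)$ solve \eqref{eq:L}. Choose $V\in\R^{n\times N}$ of rank $N$ with
$(B+F)V=0$, and put
\[
X_0=[A,\theta_1b],\quad D=[E,\theta_1f],\quad X=X_0+D,\quad
\Phi(G)=[V^\top,0]\,G\begin{bmatrix}-y\\ \theta_1^{-1}\end{bmatrix}.
\]
Multiplying the first equation of \eqref{eq:L} by $V^\top$ gives
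$\Phi(X^\top\Sigma X-D^\top\Sigma D)=0$. If the subscripts $+$ and $-$ select the
first $p$ and the last $q$ rows, this reads
\[
\Phi(X_+^\top X_++D_-^\top D_-)=\Phi(X_-^\top X_-+D_+^\top D_+).
\]
Since $p,q\ge N$, Lemma \ref{le:rank} applies to each side. Stacking the two
resulting matrices, we obtain $X'=[A',\theta_1b']$ with
\[
V^\top A'^\top\Sigma(b'-A'y)=\Phi(X'^\top\Sigma X')=0,\qquad
\|X'-X_0\|_F^2\le2\|D\|_F^2 .
\]
Let the rows of $C\in\R^{s\times n}$ be a basis of $\ker V^\top$. Then $B+F=MC$ for
a square matrix $M$. For small $t\ne0$, the rows of $B+F+tC=(M+tI_s)C$ therefore
span $\ker V^\top$, which contains $A'^\top\Sigma(b'-A'y)$. Thus
$(A'-A,\,b'-b,\,F+tC,\,g+tCy)$ solves \eqref{eq:S} for some multiplier. Letting
$t\to0$ gives $\mu\le\sqrt2\,\|\Delta\|$.
\end{proof}

Next we derive bounds valid for every signature. They rest on the cost of correcting
an approximate solution of \eqref{eq:S}.

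\begin{lemma}\label{le:repair}
Let $\Delta$ satisfy $(B+F)y=d+g$, let $\xi\in\R^s$, and put
$z=(A+E)^\top\Sigma(r+f-Ey)-(B+F)^\top\xi$. Then
$\mu\le\|\Delta\|+\sqrt{\theta_1\|z\|}$.
\end{lemma}

\begin{proof}
Let $w=r+f-Ey$. Adding the perturbation \eqref{eq:kill}, with $w$ in place of $r$,
gives a solution of \eqref{eq:S} with multiplier $0$. This correction has norm
$\|w\|/\gamma$, which settles the case $w=0$. If $w\ne0$, we may instead add
$E'=-\Sigma wz^\top/\|w\|^2$ to $E$ and $E'y$ to $f$. This correction leaves $w$
unchanged, removes $z$, and has norm at most $\omega\|z\|/\|w\|$. The smaller of the
two bounds is at most their geometric mean $\sqrt{\theta_1\|z\|}$.
\end{proof}

\begin{theorem}\label{th:upper}
We always have $\mu\le(1+\sqrt\omega)\rho$. If $1/4\le\eta_0\le1/2$ and
$\eta\le\eta_0$, then
\[
\mu\le\frac{1+\sqrt{(4\eta_0-1)\omega}}{2\eta_0}\,\rho .
\]
\end{theorem}

\begin{proof}
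For the first bound, apply Lemma \ref{le:repair} to a solution of \eqref{eq:L}, for
which $z=Q(\Delta)$.

For the second, we damp the quadratic term in the fixed point argument of
\cite{DZ}. Fix $\xi$ and put
\[
\kappa=\frac1{2\eta_0}\in[1,2],\qquad
t=\frac{\kappa-1}{\kappa^2\max\{\eta_0,\tau_0\gamma\rho(\xi)\}} .
\]
Since $(\kappa-1)/\kappa^2\le1/4$, we have $0\le t\le1$. The continuous map
\[
\Delta\longmapsto J(\xi)^\dagger\left(h(\xi)-t\begin{bmatrix}Q(\Delta)\\0\end{bmatrix}\right)
\]
sends the ball $\|\Delta\|\le\kappa\rho(\xi)$ into itself, because
$\rho(\xi)+t\tau_0\gamma\kappa^2\rho(\xi)^2\le\kappa\rho(\xi)$. Brouwer's theorem
gives a fixed point $\Delta$. As $J(\xi)J(\xi)^\dagger=I$, Lemma \ref{le:repair}
applies to it with $z=(1-t)Q(\Delta)$, and
\[
\mu\le\Bigl(\kappa+\sqrt{(1-t)\kappa^2\omega}\Bigr)\rho(\xi).
\]
Now let $\rho(\xi)\to\rho$. Since $\eta\le\eta_0$, the quantity $(1-t)\kappa^2$
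tends to $\kappa^2-(\kappa-1)/\eta_0=(4\eta_0-1)/(4\eta_0^2)$.
\end{proof}

\section{Extremal examples}\label{sec:ex}

In this section the weights and the dimensions, with $p\ge N\ge1$, are arbitrary but
fixed. The idea is as follows. A long column of $A$ that is almost isotropic for
$\Sigma$ forces the perturbed residual to have almost equal entries in one positive
and one negative coordinate. If $0<q<N$, such columns can cancel all the negative
coordinates while \eqref{eq:posed} still holds, and one more column is left. Its
normal equation behaves like $x^2+\eps=0$.

Denote the columns of $I_m$ by $u_1,\dots,u_p,v_1,\dots,v_q$. Choose an integer $k$
with $0\le k\le\min\{q,N-1\}$, numbers $T,L>0$, and a vector $\bar b\perp u_1$. For
$2\le j\le N$ put
\[
c_j=\begin{cases}(u_j+v_{j-1})/\sqrt2,&j\le k+1,\\ u_j,&j>k+1,\end{cases}
\qquad a_j=Lc_j+L^{-1}u_j .
\]
With $Y=T/\theta_1$, define
\begin{equation}\label{eq:family}
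A=[u_1,a_2,\dots,a_N,0_{m\times s}],\quad b=Y\bar b,\quad B=[0,LI_s],\quad d=0,
\quad y=(Y,0,\dots,0)^\top .
\end{equation}
The first $N$ columns of $A$ have disjoint supports, and $a_j^\top\Sigma a_j>0$, so
\eqref{eq:posed} holds. Moreover $r=Y\bar r$ with $\bar r=\bar b-u_1\ne0$, and we
have $\omega=\sqrt{1+T^2}$ and $\xi_1=0$.

For $e,\bar f\in\R^m$ write $w=\bar r+\bar f-e$ and
$|(e,\bar f)|=(\|e\|^2+T^2\|\bar f\|^2)^{1/2}$. Let
$\mathcal W=\{w: c_j^\top\Sigma w=0\text{ for }2\le j\le N\}$, and define
\begin{align*}
\mu_*&=\min\{|(e,\bar f)|:\ w\in\mathcal W,\ (u_1+e)^\top\Sigma w=0\},\\
\rho_*&=\min\{|(e,\bar f)|:\ w\in\mathcal W,\ e^\top\Sigma\bar r+u_1^\top\Sigma w=0\}.
\end{align*}
The pair $(0,-\bar r)$ is feasible in both problems.

\begin{lemma}\label{le:limit}
For the data \eqref{eq:family}, as $L\to\infty$ we have $\mu\to\mu_*$,
$\rho\to\rho_*$ and $\rho(\xi_1)\to\rho_*$. Multiplying $A,b,B$ by $\sigma>0$
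multiplies $\mu$, $\rho$ and $\rho(\xi_1)$ by $\sigma$. If $\|\bar r\|\ge2$ and
$\sigma$ is small enough, the scaled problem has $\eta\le\omega\rho/(2T)$, where
$\rho$ refers to the unscaled problem.
\end{lemma}

\begin{proof}
Given a feasible pair $(e,\bar f)$, take $f=Y\bar f$, $F=0$, $g=0$ and $\xi=0$. Let
$E$ have first column $e$ and last $s$ columns zero. For $2\le j\le N$, let its
$j$th column be
\begin{equation}\label{eq:cols}
-\frac{u_j}{L}\quad\text{in the case of }\mu_*,\qquad
-\frac{u_j^\top w}{L\|\bar r\|^2}\,\Sigma\bar r\quad\text{in the case of }\rho_* .
\end{equation}
Then $r+f-Ey=Yw$, and \eqref{eq:S} or \eqref{eq:L}, respectively, holds. Hence
$\limsup\mu\le\mu_*$ and $\limsup\rho(\xi_1)\le\rho_*$.

Conversely, take solutions $(\Delta,\xi)$ of \eqref{eq:S}, or of \eqref{eq:L}, along
a sequence $L\to\infty$ such that $\|\Delta\|$ tends to $\liminf\mu$, or to
$\liminf\rho$. We may assume that $\Delta$ converges. Let $e$ be the first column of
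$E$ and $\bar f=f/Y$, so that $|(e,\bar f)|\le\|\Delta\|$. Consider the $n$
components of the first equation. The last $s$ have the form
$(LI_s+O(1))\xi=O(1)$, so $\xi\to0$. For $2\le j\le N$, the $j$th component divided
by $L$ gives $c_j^\top\Sigma w=0$ in the limit. The first component gives the
remaining equation in the definition of $\mu_*$, or of $\rho_*$. So the limiting
pair is feasible, and the three limits follow.

Under the scaling, $(\Delta,\xi)$ corresponds to $(\sigma\Delta,\sigma\xi)$ and
$\alpha$ becomes $\sigma\alpha$. For small $\sigma$ the scaled problem therefore has
$\eta=\gamma\rho/\alpha$. In \eqref{eq:alpha}, the $(1,1)$ entry of
$rz^\top-Azy^\top$ is $-2Yz_1$, and the $j$th column is $Yz_j\bar r$ for $j\ge2$.
Thus $\|\bar r\|\ge2$ implies $\alpha\ge2Y$. Finally, $\gamma/Y=\omega/T$.
\end{proof}

\begin{theorem}\label{th:const}
The constants in Theorems \ref{th:def} and \ref{th:large} cannot be decreased, even
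if $\rho$ is replaced by $\rho(\xi_1)$.
\end{theorem}

\begin{proof}
Take $k=0$ and $\bar b=0$. The pairs $(-u_1/2,0)$ and $(-u_1,0)$ show that
$\rho_*\le1/2$ and $\mu_*\le1$. Let $T\to\infty$. The minimizers for $\mu_*$ have
$\bar f\to0$, so every limit point $a$ of $u_1+e$ satisfies $a^\top\Sigma a=0$. If
$q=0$, then $\|a-u_1\|=1$. For any $q$, the first $p$ and the last $q$ entries of
$a$ have the same norm $t$, and $\|a-u_1\|^2\ge(1-t)^2+t^2\ge1/2$. Now apply Lemma
\ref{le:limit}.
\end{proof}

From now on let $0<q<N$. We take $k=q$, write $c=c_2$ and $c'=\Sigma c$, and choose
\begin{equation}\label{eq:bbar}
\bar b=Hc-\frac{\eps}{H}\,c',\qquad H>0,\quad \eps\in\R .
\end{equation}
The vectors $u_1,c,c'$ are orthonormal, and $u_1,c\in\mathcal W$. Let $P$ be the
orthogonal projector onto the span of $u_1,u_{N+1},\dots,u_p$. A vector
$w\in\mathcal W$ has $u_j^\top w=v_{j-1}^\top w$ for $2\le j\le q+1$, and
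$u_j^\top w=0$ for $q+1<j\le N$. Hence $w^\top\Sigma w=\|Pw\|^2$ on $\mathcal W$.
Since $u_1+e=\bar b+\bar f-w$, the scalar equation in the definition of $\mu_*$
becomes
\begin{equation}\label{eq:star}
\|Pw\|^2+\frac{\eps}{H}\,c^\top w=\bar f^\top\Sigma w .
\end{equation}
On the other hand, the pair
\begin{equation}\label{eq:step}
e=-\frac{1+\eps}{2}\,u_1-\frac{\eps}{H}\,c',\qquad \bar f=0
\end{equation}
has $w=Hc-\frac{1-\eps}2u_1$ and $e^\top\Sigma\bar r=\frac{1-\eps}2$. It is
therefore feasible for $\rho_*$, and
\begin{equation}\label{eq:rhostar}
\rho_*^2\le\frac{(1+\eps)^2}{4}+\frac{\eps^2}{H^2}.
\end{equation}

\begin{lemma}\label{le:gap}
If $\eps>0$ and $H=\sqrt{\eps T}$, then
\[
\mu_*\ge H-1-\frac{2\eps}{H},\qquad \rho_*\le\frac{1+\eps}{2}\sqrt{1+\frac1T}.
\]
\end{lemma}

\begin{proof}
The second bound follows from \eqref{eq:rhostar} and $\eps\le(1+\eps)^2/4$. For the
first, put $\delta=1+2\eps/H$ and take a minimizer $(e,\bar f)$. We may assume
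$\mu_*\le H$. Then $\|\bar f\|\le H/T=\eps/H$, so
\[
\|w-Hc\|\le\|e\|+\delta .
\]
If $c^\top w\le0$, the left side is at least $H$, and we are done. Otherwise let
$\psi$ be the angle between $w$ and $c$. Then $H\sin\psi\le\|w-Hc\|$. Equation
\eqref{eq:star} gives $(\eps/H)\cos\psi\le\|\bar f\|$, that is,
$H\cos\psi\le T\|\bar f\|$. Consequently
\[
H\le\bigl((\|e\|+\delta)^2+T^2\|\bar f\|^2\bigr)^{1/2}\le\mu_*+\delta .\qedhere
\]
\end{proof}

\begin{theorem}\label{th:lower}
Let $0<q<n-s$, $1/4<\eta_0\le1/2$ and $(4\eta_0-1)\omega\ge12$. There is an
admissible problem with this value of $\omega$ for which $0<\eta<\eta_0$ and
\[
\frac{\mu}{\rho}\ge\frac{\mu}{\rho(\xi_1)}\ge
\frac{\sqrt{(4\eta_0-1)\omega}-3}{2\eta_0}.
\]
\end{theorem}

\begin{proof}
Put $\eps_0=4\eta_0-1\le1$, $T=\sqrt{\omega^2-1}\ge\omega-1$ and $\eps=\eps_0-2/T$.
Then $\eps T\ge\eps_0\omega-3\ge9$. So $0<\eps<1$, and $H=\sqrt{\eps T}$ satisfies
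$\|\bar r\|\ge H\ge3$ and $\sqrt{\eps_0\omega}\le\sqrt{H^2+3}\le H+1/2$. Using Lemma
\ref{le:gap} and $\omega/T\le\sqrt{1+1/T}$, we get
\[
\mu_*\ge H-\frac53>\sqrt{\eps_0\omega}-3>0,\qquad
\rho_*\le\frac{\omega}{T}\rho_*\le\frac{1+\eps}2\Bigl(1+\frac1T\Bigr)
<\frac{1+\eps_0}{2}=2\eta_0 .
\]
Take $L$ large and then $\sigma$ small in Lemma \ref{le:limit}. Since $\mu>0$,
Theorem \ref{th:upper} shows that $\rho>0$.
\end{proof}

Theorems \ref{th:const} and \ref{th:lower}, combined with Section \ref{sec:main},
prove \eqref{eq:tri} and \eqref{eq:profile}. Taking $\eps\le0$ in the same family
shows that neither function of $\eta$ in \eqref{eq:DZ} can be improved.

\begin{theorem}\label{th:local}
Let $0<q<n-s$ and $\eta_0>0$. Let $t=\sqrt{1+4\eta_0}$, or let $\eta_0\le1/4$ and
$t=\sqrt{1-4\eta_0}$. There is a sequence of admissible problems with
$\eta\to\eta_0$ and $\mu/\rho\to2/(1+t)$.
\end{theorem}

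\begin{proof}
Take $\eps=-t^2$ and $H=\sqrt T$, and let $T\to\infty$. The choice $\bar f=0$,
$w=Hc-tu_1$ satisfies \eqref{eq:star}, so $\limsup\mu_*\le|1-t|$. By this and
\eqref{eq:rhostar}, the minimizers for both $\mu_*$ and $\rho_*$ have $e=O(1)$,
$\bar f=O(1/T)$ and $w=Hc+O(1)$.

For $\mu_*$, equation \eqref{eq:star} now gives $\|Pw\|\to t$. Since
$Pw=-u_1-Pe+o(1)$, it follows that $\mu_*\to|1-t|$. For $\rho_*$, the condition
$c^\top\Sigma w=0$ gives $Hc^\top\Sigma e=-\eps+o(1)$, and hence
\[
0=e^\top\Sigma\bar r+u_1^\top\Sigma w=-1-\eps-2u_1^\top e+o(1).
\]
Together with \eqref{eq:rhostar}, this shows that $\rho_*\to|1-t^2|/2=2\eta_0$.

Lemma \ref{le:limit} yields problems with $\mu/\rho\to2/(1+t)$ and
$\limsup\eta\le\eta_0$. The bounds in \eqref{eq:DZ} are strictly monotone in $\eta$,
so they exclude any limit point of $\eta$ below $\eta_0$.
\end{proof}

One may try to avoid the failure in Theorem \ref{th:lower} by modifying the formula
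for $\rho$. For fixed $\Sigma$ and weights, call an estimate \emph{of Gram type} if
it is a function of
\begin{equation}\label{eq:gram}
b,\quad B,\quad d,\quad y,\quad r,\quad A^\top A,\quad A^\top r,\quad A^\top\Sigma r .
\end{equation}
These data determine $J(\xi)J(\xi)^\top$ and $h(\xi)$ for every $\xi$, as well as
$\tau_0$ and $\xi_1$. So the class contains every function of $\rho$, $\rho(\xi_1)$,
$\eta$ and $\omega$. It also contains the indefinite analogue
$\|(\gamma^2A^\top A+\|r\|^2I_n)^{-1/2}A^\top\Sigma r\|$ of the Karlson--Wald\'en
estimate.

\begin{theorem}\label{th:gram}
Let $2\le q<n-s$ and $\omega\ge9$. Suppose that an estimate $\nu$ of Gram type
satisfies $C_1\nu\le\mu\le C_2\nu$, with $C_1,C_2>0$, on all admissible problems
with this $\omega$. Then $C_2/C_1\ge\sqrt\omega-1$. Conversely, some estimate of
Gram type satisfies $\nu\le\mu\le(1+\sqrt{2\omega})\nu$.
\end{theorem}

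\begin{proof}
Take the problem of Lemma \ref{le:gap} with $T=\sqrt{\omega^2-1}$. Form a second
admissible problem by replacing the column $a_{q+1}$ with $\|a_{q+1}\|u_{q+1}$.
Because $q\ge2$, both versions of this column are orthogonal to $r$, to $\Sigma r$
and to the other columns. So the two problems have the same data \eqref{eq:gram}.

For the second problem choose $w=Hc+\sqrt\eps\,v_q$. Then
$\bar b^\top\Sigma w=w^\top\Sigma w=-\eps$. Let $E$ have first column $\bar r-w$,
$j$th column $-u_j/L$ for $2\le j\le q$, and zeros elsewhere. Then $(E,0,0,0)$ solves
\eqref{eq:S} with $\xi=0$. The backward error $\mu'$ of the second problem thus
satisfies
\[
\mu'^2\le\|E\|_F^2=1+\eps+\eps/T+(q-1)L^{-2}.
\]
Since $\nu$ is the same for both problems, $\mu\le(C_2/C_1)\mu'$. Let $L\to\infty$
and then $\eps\to\infty$. By Lemmas \ref{le:limit} and \ref{le:gap},
\[
\frac{C_2}{C_1}\ge\frac{\sqrt T-2/\sqrt T}{\sqrt{1+1/T}}
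=\sqrt{T+1}-\frac{3}{\sqrt{T+1}}\ge\sqrt\omega-1 .
\]

For the converse, let $\nu$ be the infimum of those $t\ge0$ for which there are
$\xi$, $\Delta$ and $z\in\R^n$ with
\[
J(\xi)\Delta-h(\xi)=\begin{bmatrix}z\\0\end{bmatrix},\qquad
\|\Delta\|\le t,\qquad \|z\|\le\gamma t^2 .
\]
The image under $J(\xi)$ of a ball centered at $0$ depends only on its radius and on
$J(\xi)J(\xi)^\top$, so $\nu$ is of Gram type. A solution of \eqref{eq:S} qualifies
with $z=-Q(\Delta)$ and $t=\|\Delta\|$, whence $\nu\le\mu$. Any qualifying $\Delta$
leaves the defect $z+Q(\Delta)$ in \eqref{eq:S}, of norm at most $2\gamma t^2$.
Lemma \ref{le:repair} gives $\mu\le(1+\sqrt{2\omega})t$.
\end{proof}

We end with an explicit instance, which shows that the failure also occurs with the
relative weight $\theta_1\approx\|A\|_F/\|b\|$. Let $p=n=2$, $q=1$, $s=0$, $H\ge100$,
and
\[
A=\begin{bmatrix}1&0\\0&H^3/\sqrt2+H^{-3}\\0&H^3/\sqrt2\end{bmatrix},\qquad
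b=\frac1{\sqrt2}\begin{bmatrix}0\\H-H^{-1}\\H+H^{-1}\end{bmatrix},\qquad
y=\begin{bmatrix}1\\0\end{bmatrix},\qquad \theta_1=H^2 .
\]
This is \eqref{eq:family} and \eqref{eq:bbar} with $\eps=Y=1$ and $L=H^3$, and
$\theta_1\|b\|/\|A\|_F=1+O(H^{-4})$. We claim that
\[
\rho<1.001,\qquad \mu\ge H/5 .
\]
Indeed, \eqref{eq:cols} and \eqref{eq:step} give $\rho^2\le1+H^{-2}+H^{-6}$. Suppose
that \eqref{eq:S} has a solution of norm at most $H/5$, and write its residual as
$w=w_1u_1+w_2c+w_3c'$. Then $\|f\|\le1/(5H)$ and $\|w-Hc\|\le H/4$, so
$3H/4\le w_2\le\|w\|\le5H/4$. The second normal equation gives
$H^3|w_3|\le(H/4)\|w\|$, and so $|w_3|\le5/(16H)$. The first one,
$(b+f-w)^\top\Sigma w=0$, now gives the contradiction
\[
\frac34\le w_1^2+\frac{w_2}{H}=(H-2w_2)w_3+f^\top\Sigma w
\le\frac{15}{32}+\frac14<\frac34 .
\]
For $H=10^5$, the estimated relative backward error $\rho/\|A\|_F$ is below
$1.1\times10^{-15}$, while $\mu/\|A\|_F$ exceeds $1.9\times10^{-11}$.

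\section{Concluding Remarks}\label{sec:con}

We have determined when the linearized estimate bounds the backward error of ILSE
without a smallness hypothesis. If $q=0$ or $q\ge n-s$, then $2\rho(\xi)$ or
$\sqrt2\rho(\xi)$, respectively, is an upper bound for $\mu$ for every multiplier
$\xi$, and $\tau_0$ need not be computed. If $0<q<n-s$, the bounds \eqref{eq:DZ} and
their threshold are optimal. Without the hypothesis, the worst underestimate is then
by a factor $\sqrt\omega+O(1)$, so a large one requires $\theta_1\|y\|$ to be large.

The backward error considered here is defined through the normal equations. If $y$
is required to minimize the perturbed problem, the backward error can only increase.
The lower bound of Theorem \ref{th:lower} therefore holds for that notion too, but we
make no such claim for the upper bounds. Theorem \ref{th:gram} leaves the case $q=1$
open.

\begin{thebibliography}{99}

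\bibitem{Beck}
A.~Beck. Quadratic matrix programming.
{\em SIAM J. Optim.}, 17(4):1224--1238, 2007.

\bibitem{BHP}
A.~Bojanczyk, N.~J. Higham, and H.~Patel.
The equality constrained indefinite least squares problem: theory and algorithms.
{\em BIT}, 43(3):505--517, 2003.

\bibitem{CH}
A.~J. Cox and N.~J. Higham.
Backward error bounds for constrained least squares problems.
{\em BIT}, 39(2):210--227, 1999.

\bibitem{DZ0}
H.-A. Diao and T.-Y. Zhou.
Backward error and condition number analysis for the indefinite linear least squares
problem. arXiv:1612.06655, 2016.

\bibitem{DZ}
H.-A. Diao and T.-Y. Zhou.
Linearised estimate of the backward error for equality constrained indefinite least
squares problems. {\em East Asian J. Appl. Math.}, 9(2):270--279, 2019.
Theorem numbers refer to arXiv:1801.09366.

\bibitem{GJT}
S.~Gratton, P.~Jir\'anek, and D.~Titley-Peloquin.
On the accuracy of the Karlson--Wald\'en estimate of the backward error for linear
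least squares problems. {\em SIAM J. Matrix Anal. Appl.}, 33(3):822--836, 2012.

\bibitem{Grcar}
J.~F. Grcar. Optimal sensitivity analysis of linear least squares.
Report LBNL-52434, Lawrence Berkeley National Laboratory, 2003.

\bibitem{H20}
E.~Hallman.
Estimating the backward error for the least-squares problem with multiple right-hand
sides. {\em Linear Algebra Appl.}, 605:227--238, 2020.

\bibitem{H26}
E.~Hallman.
A variational equation and lower bound for the linear least-squares backward error.
arXiv:2605.09211, 2026.

\bibitem{KW}
R.~Karlson and B.~Wald\'en.
Estimation of optimal backward perturbation bounds for the linear least squares
problem. {\em BIT}, 37(4):862--869, 1997.

\bibitem{LZ}
X.-G. Liu and N.~Zhao.
Linearization estimates of the backward errors for least squares problems.
{\em Numer. Linear Algebra Appl.}, 19(6):954--969, 2012.

\bibitem{Pataki}
G.~Pataki.
On the rank of extreme matrices in semidefinite programs and the multiplicity of
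optimal eigenvalues. {\em Math. Oper. Res.}, 23(2):339--358, 1998.

\bibitem{RTL}
F.~Rydell, A.~Torres, and V.~Larsson.
Revisiting Sampson approximations for geometric estimation problems.
arXiv:2401.07114, 2024.

\bibitem{WKS}
B.~Wald\'en, R.~Karlson, and J.-G. Sun.
Optimal backward perturbation bounds for the linear least squares problem.
{\em Numer. Linear Algebra Appl.}, 2(3):271--286, 1995.

\end{thebibliography}
\end{document}
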